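\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dG}{\overrightarrow{\mathcal{G}}}
\newcommand{\dR}{\overrightarrow{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\IM}{im}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\title{Persistent leader--follower formations\\ in the plane have stable targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The directed distance-based formation controller can be stable at one target and unstable at another. We study which sensing graphs in the plane have any stable target. We prove that every persistent graph with an agent of out-degree zero and an agent of out-degree one has a nonempty open set of locally exponentially stable targets. This holds for any prescribed positive edge gains, including unit gains, and allows directed cycles and redundant edges. It also yields, for every generically $2$-rigid graph, an orientation that is stable on an open set of targets with unit gains. For orientations of minimally $2$-rigid graphs we obtain a complete classification: admissibility, persistence and the existence of a stable target are equivalent, and they imply that one open set of targets is stable for all positive gains. These results answer a question of Theran, Zelazo, Dewar and Schulze for the two classes above. Every other admissible orientation in the plane has stable targets for suitable positive gains. For unit gains, the general case remains open.
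\end{abstract}

\section{Introduction}

In distance-based formation control, each agent moves so as to correct its distances to a few neighbors. If both ends of every edge take part, the closed loop is a gradient flow, and rigidity of the graph gives local convergence at generic targets \cite{Krick}. If only one end takes part, the sensing graph is directed and this argument is unavailable. The graph-theoretic notion developed for the directed setting is \emph{persistence} \cite{HADB}. It describes when one-sided distance constraints can hold a shape together, without reference to a feedback law.

Stability results for the directed law are mainly of two kinds. Some keep the law as it is and restrict the graph, to an acyclic one \cite{Cao,Zhang,TZDS} or to a small one such as the directed triangle \cite{Triangle}. Others allow cycles in a minimally persistent graph and compute agent gains from the target \cite{Yu,Summers}. Stable directed graphs are also needed to compensate sensor biases in undirected formations, where the constructive rule of \cite{Marina} again uses acyclicity.

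Theran, Zelazo, Dewar and Schulze \cite{TZDS}, continuing \cite{TZS}, reduced local stability to a spectral test on an edge operator. They showed that the outcome depends on the target, and that persistence neither implies stability at a given target nor follows from it. They introduced \emph{admissibility} and \emph{strong admissibility}, which are necessary for a graph to have a stable target, and asked whether strong admissibility always gives an open set of stable targets. Their question is phrased for a family of controllers that includes the gradient law with reversed sign, so its substance lies in the directed case:
\begin{center}
\emph{Which directed graphs have at least one target at which the directed controller, with its gains fixed in advance, is locally exponentially stable?}
\end{center}
Once the graph has cycles, this asks for a point in a semialgebraic set whose dimension and degree grow with the number of agents.

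Our main result, Theorem~\ref{thm:main}, shows that in the plane \emph{every persistent graph with a leader and a follower has stable targets}. Here a leader has out-degree zero and a follower has out-degree one. The number of edges and the cycle structure are unrestricted. Thus, for this standard architecture, persistence does have a dynamical consequence. The same method shows that every $2$-rigid graph has an orientation with stable targets (Theorem~\ref{thm:orient}). In the plane, this strengthens the existence theorem of \cite{TZDS} from invertibility of the edge operator to stability.

For minimally $2$-rigid graphs we treat all orientations, with or without a leader (Theorem~\ref{thm:minimal}). Stable targets exist exactly for the persistent ones. They can be chosen to be stable for all positive gains at once and to make the semidefinite program of \cite{TZDS} succeed. It follows that every admissible orientation in the plane has stable targets for some positive gains (Corollary~\ref{cor:gains}).

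Redundant edges are the main difficulty, because with prescribed gains none of them can be switched off. We spread the agents along a line at widely separated scales, in an order in which each agent senses at most one agent farther out. Motion along the line is then governed by a Markov chain. We choose the transverse coordinates to be nearly harmonic for this chain, which prevents transverse motion from feeding back into it. Persistence enters in the proof that a suitable order exists. The resulting targets are very elongated, and we make no claim that the stable set is large.

Several ingredients come from elsewhere. Harmonic placement of vertices goes back to Tutte \cite{Tutte}. Our greedy construction of the order uses submodularity in the manner of Lov\'asz's proof \cite{Lovasz} of Edmonds' theorem on disjoint arborescences \cite{Edmonds}. For minimally rigid graphs we combine Edmonds' theorem with Whiteley's theorem on prescribed edge directions \cite{Whiteley,ST}. Degenerate realizations built from trees are familiar from Tay's proof of Laman's theorem \cite{Tay}.

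\paragraph*{Notations}
Graphs are simple and have $n\ge2$ vertices, and an orientation gives each edge one direction. The set of out-neighbors of $v$ is $N(v)$. We write $a^+=\max\{a,0\}$, and $|M|$ for the entrywise absolute value of a matrix. Matrix norms are spectral norms. Rigidity and persistence always refer to the plane.

\section{Stable Targets and Persistence}

Let $\dG$ be an orientation of a generically rigid graph $\G=(\V,\E)$, and let $W=\operatorname{diag}(w)$ collect the edge gains. For a target $p^*\in(\R^2)^n$ with squared edge lengths $m^*$, the directed controller is
\begin{equation}\label{eq:law}
\dot p_v=\sum_{j\in N(v)}w_{vj}\big(\|p_v-p_j\|^2-m^*_{vj}\big)(p_j-p_v).
\end{equation}
The case $W=I$ is that of \emph{unit gains}.

Let $R$ be the rigidity matrix at $p^*$, so that $(R\delta)_{vj}=\langle p^*_v-p^*_j,\delta_v-\delta_j\rangle$. Let $\dR$ be obtained by keeping, in each row, only the entries of the tail. As in \cite{TZDS}, set $Z=2R\dR^\top$, and let $A_W$ be the restriction of $ZW$ to $\IM R$.

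\begin{definition}[Stable target]
A target is \emph{stable for $W$} if $\rk R=2n-3$ and $-A_W$ is Hurwitz.
\end{definition}

The stable targets form an open set. By \cite[Sec.~II]{TZDS}, a regular target is stable in this sense if and only if \eqref{eq:law} is locally exponentially stable there, up to congruence. The regular targets contain an open dense set. Hence one stable target gives a nonempty open set of locally exponentially stable targets.

The orientation is \emph{weakly admissible} if $\rk Z=2n-3$ at generic targets. It is \emph{admissible} if $A_I$ is invertible at generic targets, and \emph{strongly admissible} if $A_I$ has no eigenvalue on the imaginary axis at generic targets. Each condition implies the preceding one, and an open set of stable targets for $W=I$ implies all three \cite[Sec.~III]{TZDS}.

It is convenient to test stability in node space. The linearization of \eqref{eq:law} is $\dot\delta=-2J\delta$, where $J=\dR^\top WR$.

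\begin{lemma}\label{lem:node}
If $J$ has $2n-3$ eigenvalues with positive real part, counted with multiplicity, then the target is stable for $W$.
\end{lemma}

A \emph{reduction} of $\dG$ is a spanning subgraph in which every vertex $v$ keeps $\min\{2,|N(v)|\}$ of its outgoing edges. A directed graph is persistent if and only if all its reductions are generically rigid \cite[Thm.~3]{HADB}, and we take this as the definition. A graph is minimally rigid if and only if it has $2n-3$ edges and every set of $k\ge2$ vertices spans at most $2k-3$ of them \cite{Laman}. An orientation of a minimally rigid graph is therefore persistent exactly when all out-degrees are at most two. It is then called \emph{minimally persistent}.

A \emph{leader--follower graph} has a vertex $s$ of out-degree zero, a vertex $f$ of out-degree one, and out-degree at least two elsewhere. The out-neighbor of $f$ need not be $s$. For $v\in X\subseteq\V$, define the \emph{defect}
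\[
\operatorname{def}_X(v)=\big(2-|N(v)\cap X|\big)^+ .
\]

\begin{lemma}\label{lem:count}
A persistent graph with a vertex of out-degree zero and a vertex of out-degree one is a leader--follower graph. It satisfies
\begin{equation}\label{eq:count}
\sum_{v\in X}\operatorname{def}_X(v)\ge3\qquad\text{whenever }|X|\ge2 .
\end{equation}
\end{lemma}

Both lemmas are proved in the Appendix.

\section{Persistent Leader--Follower Formations}

\begin{theorem}[Stable targets exist]\label{thm:main}
Let $\dG$ be persistent in the plane, with a vertex of out-degree zero and a vertex of out-degree one. For every choice of positive gains $W$, the set of stable targets is nonempty and open. In particular, $\dG$ is strongly admissible.
\end{theorem}

The proof passes through a combinatorial certificate, which we define first.

\subsection{Good orders}

Let $\dG$ be a leader--follower graph. Consider a linear order on $\V$ with lowest element $s$, in which each vertex has at most one higher out-neighbor. Call $v$ \emph{ascending} if it has such an out-neighbor, and denote that out-neighbor by $\hat v$. Otherwise call $v$ \emph{descending} and put $\hat v=v$. Define
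\[
T(v)=\begin{cases}\{\hat v\},& v\text{ ascending},\\ N(v),& v\text{ descending}.\end{cases}
\]
In the targets constructed below, the edges from $v$ to $T(v)$ are the ones of the largest scale at $v$.

Introduce a symbol $\ast\notin\V$, regarded as lower than every vertex. Put $N^*(v)=N(v)\cup\{\ast\}$ for $v\in\{s,f\}$, and $N^*(v)=N(v)$ otherwise. The \emph{base} of $v$ is
\[
B(v)=\{v\}\cup\{j\in N^*(v): j<v\}.
\]
A vertex $v\in X\subseteq\V$ is an \emph{exit} of $X$ if $B(\hat v)\not\subseteq X$. In particular, a vertex with $\hat v\in\{s,f\}$ is an exit of every set containing it. Note that $T(v)\subseteq B(\hat v)$.

\begin{definition}[Good order]
A linear order with lowest element $s$ is \emph{good} if:
\begin{enumerate}[(G1)]
\item each vertex has at most one higher out-neighbor;
\item each vertex can reach $s$ along the arcs $v\to j$, $j\in T(v)$;
\item each $X\subseteq\V$ with $|X|\ge2$ has at least two exits.
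\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:analytic}
A leader--follower graph with a good order has a stable target for every choice of positive gains.
\end{proposition}

\begin{proposition}\label{prop:order}
Every persistent leader--follower graph has a good order. If $N(f)=\{s\}$, the order can be chosen to begin with $s,f$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemma~\ref{lem:count} with the two propositions. Taking $W=I$ gives strong admissibility.
\end{proof}

\subsection{From a good order to a stable target}

Fix a good order and positive gains, and label the vertices $0,\dots,n-1$ in this order. For $y\in\R^\V$ and $v\ne s$, put
\[
(Ly)_v=y_v-\sum_{j\in T(v)}\pi_{vj}y_j,\qquad
\pi_{vj}=\frac{w_{vj}}{\sum_{i\in T(v)}w_{vi}} .
\]
By (G2), the Markov chain with transition probabilities $\pi_{vj}$ is absorbed at $s$. So for any $\Phi\ni s$, there is a unique $z\in\R^\V$ with prescribed values on $\Phi$ and prescribed values of $Lz$ outside $\Phi$.

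A vertex $k\notin\{s,f\}$ has a lower out-neighbor, by (G1). Define its \emph{spread} by
\[
Y_k(y)=\max\{|y_k-y_j| : j\in N(k),\ j<k\}.
\]

\begin{lemma}[Nearly harmonic heights]\label{lem:heights}
For every $\eta>0$ there is a $y\in\R^\V$ such that $Y_k(y)>0$ for all $k\notin\{s,f\}$, and
\begin{equation}\label{eq:heights}
|(Ly)_v|\le\eta\,Y_{\hat v}(y)\qquad\text{whenever }\hat v\notin\{s,f\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal Y$ be the set of all $y$ such that each $v$ with $\hat v\notin\{s,f\}$ satisfies either $(Ly)_v=0$ or $|(Ly)_v|<\eta Y_{\hat v}(y)$. It contains $0$. Choose $y\in\mathcal Y$ with as many distinct coordinates as possible. It suffices to show that all its coordinates are distinct.

Call $v$ \emph{free} if $\hat v\in\{s,f\}$ or $Y_{\hat v}(y)>0$. At every other vertex, $(Ly)_v=0$. Suppose that $Lz$ vanishes at all non-free vertices. For small $\epsilon$, the vector $y+\epsilon z$ lies in $\mathcal Y$, because the conditions at free vertices are either absent or hold as strict inequalities. Distinct coordinates of $y$ also remain distinct. By the choice of $y$, the vector $z$ is constant on each level set of $y$.

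Since $s$ is free, such a $z$ can be given arbitrary values at the free vertices. Hence each level set $X$ of $y$ contains at most one free vertex.

Let $v\in X$ be non-free. Then $\hat v\in X$: this is trivial if $v$ is descending, and follows from $(Ly)_v=0$ if $v$ is ascending. Since $\hat v\notin\{s,f\}$ and $Y_{\hat v}(y)=0$, we get $B(\hat v)\subseteq X$. Thus $v$ is not an exit. So $X$ has at most one exit, and (G3) gives $|X|=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:analytic}]
Let $h_v$ be the expected absorption time from $v$. Then $h_s=0$, while $h_v>0$ and $(Lh)_v=1$ for $v\neq s$. Choose
\[
K>2n\,h_{\max}\,w_{\max}/w_{\min},
\]
and take $y$ from Lemma~\ref{lem:heights} with $\eta=1/(2K)$. We show that the target
\[
p^*_v=(x_v,y_v),\qquad x_v=t^{v},
\]
is stable for all large $t$.

\emph{Coordinates.} If $v$ is ascending, let $\sigma_v$ be the slope of the edge $v\hat v$. For $v=f$, let $\sigma_f$ be the slope of its only outgoing edge; the two rules agree if $f$ is ascending. In all other cases put $\sigma_v=0$. Then $\sigma_v=O(1/t)$ for all $v$, and $\sigma_vx_v=O(1/t)$ for $v\ne f$. Write a displacement of $v$ as
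\[
\delta_v=\xi_v\,(1,\sigma_v)+\theta_v\,(0,x_v).
\]
Let $\mathcal U$ be the subspace $\xi_s=\theta_s=\theta_f=0$, of dimension $2n-3$. The leader does not move and the follower moves along its edge, so $\IM J\subseteq\mathcal U$. By Lemma~\ref{lem:node}, it suffices to show that all eigenvalues of $J|_{\mathcal U}$ have positive real part.

\emph{The limit matrix.} Below, $O(1/t)$ stands for a linear form in $(\xi,\theta)$ with coefficients $O(1/t)$. For an edge with ends $i<k$, put
\begin{align*}
\varepsilon_{ik}=\varepsilon_{ki}&:=x_k^{-1}\langle p_k^*-p_i^*,\delta_k-\delta_i\rangle\\
&=\xi_k-\xi_i+(y_k-y_i)\theta_k+O(1/t).
\end{align*}
Then
\[
(J\delta)_v=\sum_{j\in N(v)}w_{vj}\,x_{\max\{v,j\}}\,\varepsilon_{vj}\,(p^*_v-p^*_j).
\]
In the coordinates $(\xi_v,\theta_v)$, the vector $p_v^*-p_j^*$ is
\[
\Big(x_v-x_j,\ \frac{y_v-y_j-\sigma_v(x_v-x_j)}{x_v}\Big).
\]
Its second coordinate is exactly zero when $j$ is the higher out-neighbor of $v$.

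It follows that the $\xi_v$-coordinate of $J\delta$, for $v\ne s$, is the positive number $x_{\hat v}^2\sum_{j\in T(v)}w_{vj}$ times
\begin{equation}\label{eq:xirow}
\xi_v-\sum_{j\in T(v)}\pi_{vj}\xi_j+(Ly)_v\,\theta_{\hat v}+O(1/t).
\end{equation}
Indeed, at an ascending vertex the lower edges contribute only to the error term, and at a descending vertex all outgoing edges have the same scale $x_v$. The $\theta_v$-coordinate of $J\delta$, for $v\notin\{s,f\}$, is
\begin{multline}\label{eq:thetarow}
\sum_{j\in N(v),\,j<v}w_{vj}(y_v-y_j)\\
\times\big[\xi_v-\xi_j+(y_v-y_j)\theta_v\big]+O(1/t).
\end{multline}
Thus $J|_{\mathcal U}=D_tM_t$, where $D_t$ is positive diagonal and $M_t$ converges to the matrix $M$ defined by the leading terms of \eqref{eq:xirow} and \eqref{eq:thetarow}.

\emph{Diagonal dominance.} Multiply the column of $\xi_v$ in $M$ by $h_v$, and the column of $\theta_k$ by $K/Y_k(y)$.

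In row \eqref{eq:xirow} the diagonal entry becomes $h_v$. The $\theta$-term is absent if $\hat v=f$, and is controlled by \eqref{eq:heights} otherwise. So the absolute values of the off-diagonal entries sum to at most
\[
\sum_{j\in T(v)}\pi_{vj}h_j+\eta K=h_v-\tfrac12 .
\]
In row \eqref{eq:thetarow} the diagonal entry is at least $w_{\min}KY_v(y)$. The off-diagonal sum is at most $2n\,w_{\max}h_{\max}Y_v(y)$, which is smaller.

The rescaled $M$ is therefore strictly diagonally dominant by rows, with positive diagonal. The same holds for the rescaled $M_t$ when $t$ is large, and it is preserved by multiplying rows by positive numbers. Hence $D_tM_t$ is diagonally similar to a matrix with these properties, and Gershgorin's theorem completes the proof.
\end{proof}

\begin{example}[A cyclic orientation of $K_{3,3}$]
Take $s=0$, $f=1$, and
\begin{gather*}
N(1)=\{0\},\quad N(2)=\{0,5\},\quad N(3)=\{1,2\},\\
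N(4)=\{0,3\},\quad N(5)=\{1,4\}.
\end{gather*}
This graph contains the cycle $2\to5\to4\to3\to2$. The natural order is good, and only vertex $2$ is ascending. With unit gains, $y=(0,7,5,6,3,5)$ has $(Ly)_v=0$ and $Y_v(y)>0$ for $v=2,\dots,5$. The targets $p_v^*=(t^v,y_v)$ are therefore stable for all large $t$.
\end{example}

\subsection{Constructing a good order}

We build the order from the bottom. Throughout this subsection, $\dG$ is a persistent leader--follower graph, so \eqref{eq:count} holds.

A \emph{prefix} is a linearly ordered set $S\subseteq\V$ that begins with $s$, in which each vertex has at most one out-neighbor lying later in $S$ or in $U:=\V\setminus S$. For $v\in S$, the data $\hat v$, $T(v)$ and $B(v)$ do not depend on how the order is continued. Define
\[
\Gamma(v)=\begin{cases}
N^*(v),& v\in U,\\
\{\hat v\},& v\in S,\ \hat v\in U,\\
B(\hat v),& v\in S,\ \hat v\in S.
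\end{cases}
\]
For $v\in X\subseteq\V$, put
\[
\rho_v(X)=\begin{cases}
\min\{2,|\Gamma(v)\setminus X|\},& v\in U,\\
\min\{1,|\Gamma(v)\setminus X|\},& v\in S,
\end{cases}
\]
and let $\rho(X)=\sum_{v\in X}\rho_v(X)$. Let $H$ be the directed graph with arcs from $v$ to $T(v)$ for $v\in S$, and from $v$ to $N(v)$ for $v\in U$. The prefix is \emph{feasible} if:
\begin{enumerate}[(F1)]
\item every vertex can reach $s$ in $H$;
\item $\rho(X)\ge2$ whenever $|X|\ge2$.
\end{enumerate}
A feasible prefix with $U=\emptyset$ is a good order.

\begin{lemma}[Extension]\label{lem:extend}
A feasible prefix with $U\ne\emptyset$ can be extended by one vertex to a feasible prefix.
\end{lemma}

\begin{proof}
A \emph{candidate} is a vertex of $U$ with at most one out-neighbor in $U$. Appending a candidate gives a prefix. For a candidate $v$, the words ascending and descending and the symbols $\hat v$, $T(v)$, $B(v)$ refer to the order in which $v$ is appended next.

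\emph{Step 1: candidates that preserve (F1).} For a set $C$ of candidates, obtain $H_C$ from $H$ by restricting the outgoing arcs of each $v\in C$ to $T(v)$. Every edge with both ends in $U$ remains an arc of $H_C$. Fix a maximal $C$ such that every vertex reaches $s$ in $H_C$. Appending any member of $C$ preserves (F1).

Call the candidates outside $C$ \emph{held}. They are ascending, since restricting a descending candidate changes nothing. For a held $v$, let $D_v$ be the set of vertices that cannot reach $s$ in $H_{C\cup\{v\}}$. It has the following properties.
\begin{enumerate}[(i)]
\item $v\in D_v$, and every out-neighbor in $U$ of a vertex of $D_v\cap U$ lies in $D_v$.
\item Some $j\in N(v)\cap S$ reaches $s$ in $H_C$ along a path that avoids $D_v$.
\item If $v'\in D_v$ is held and $v'\ne v$, then $D_{v'}\subsetneq D_v$.
\end{enumerate}
For (i), if $v$ could reach $s$ in $H_{C\cup\{v\}}$ then every vertex could, contrary to maximality. Also, no arc of $H_{C\cup\{v\}}$ leaves $D_v$. For (ii), a path from $v$ to $s$ in $H_C$ must therefore leave $D_v$ through one of the removed arcs of $v$. Every vertex outside $D_v$ reaches $s$ without entering $D_v$. For (iii), the vertex $v$ and all vertices outside $D_v$ consequently reach $s$ without visiting $v'$.

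We claim that $C\ne\emptyset$. A candidate exists, trivially if $|U|=1$ and by \eqref{eq:count} otherwise. If $C$ were empty, choose a held $v$ with $|D_v|$ least. By (i), the set $Q=D_v\cap U$ contains $v$ and $\hat v$, and only candidates have positive defect in $Q$. Since $\operatorname{def}_Q(v)=1$, inequality \eqref{eq:count} gives a second candidate in $Q$. It is held, contradicting (iii).

\emph{Step 2: a submodular lower bound.} For a candidate $v\in X$, put $b=|B(v)\setminus X|$. Put $a=1$ if $\hat v\notin X$ and $a=0$ otherwise. Then $\rho_v(X)=\min\{2,a+b\}$. Define
\[
g_v(X)=\begin{cases}
a,& v\in C\text{ ascending},\\
\min\{1,b\},& v\in C\text{ descending},\\
\rho_v(X),& v\notin C,
\end{cases}
\]
and let $g(X)=\sum_{v\in X}g_v(X)$. Always $g_v\le\rho_v$. Call $v\in C\cap X$ \emph{settled in $X$} if $g_v(X)=\rho_v(X)$. This means $b=0$ for ascending $v$, and $b\le1$ for descending $v$. A vertex settled in $X$ is thus settled in every superset of $X$.

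Each term of $g$ has the form $\mathbf 1_{v\in X}\min\{k,|I\setminus X|\}$ for a fixed number $k$ and a fixed set $I$. The second factor is nonincreasing and submodular in $X$. Checking the cases $v\in X\cap X'$ and $v\in X\setminus X'$ shows that the product is submodular too. Hence
\begin{equation}\label{eq:sub}
g(X\cup X')+g(X\cap X')\le g(X)+g(X').
\end{equation}
If $v\in X$ equals $s$, or is the tail of an arc of $H_C$ leaving $X$, then $g_v(X)\ge1$. Since every vertex reaches $s$ in $H_C$,
\begin{equation}\label{eq:gpos}
g(X)\ge1\qquad\text{for all }X\neq\emptyset .
\end{equation}

Let $\rho^c$ denote the function $\rho$ after appending $c\in C$. The term of $c$ becomes $g_c$. For each $j\in S$ with $\hat j=c$, the set $\Gamma(j)$ grows from $\{c\}$ to $B(c)$. No other term changes. Therefore
\begin{equation}\label{eq:lower}
\rho^c(X)\ge\mathbf 1_{c\in X}\,g_c(X)+\sum_{v\in X\setminus\{c\}}\rho_v(X)\ge g(X).
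\end{equation}
Suppose, for a contradiction, that no $c\in C$ preserves (F2). For each $c\in C$, choose $X_c$ with $|X_c|\ge2$ and $\rho^c(X_c)\le1$. From \eqref{eq:gpos}, \eqref{eq:lower} and $\rho(X_c)\ge2$ we obtain:
\begin{itemize}
\item $g(X_c)=1$;
\item $c\in X_c$, and $c$ is not settled in $X_c$;
\item every other member of $C\cap X_c$ is settled in $X_c$.
\end{itemize}
In particular, if $c$ is descending then $g_c(X_c)=1$.

\emph{Step 3: $X_c$ contains another member of $C$.} Write $X=X_c$ and $Q=X\cap U$, and suppose that $C\cap X=\{c\}$.

First we show that $|Q|\ge2$. If $Q=\{c\}$, then $g_c(X)=1$, since an ascending $c$ has $\hat c\in U\setminus X$. Also $B(c)\not\subseteq X$, since $c$ is not settled. By \eqref{eq:gpos}, some $j\in X\setminus\{c\}\subseteq S$ has $\Gamma(j)\not\subseteq X\setminus\{c\}$. Either $\Gamma(j)\not\subseteq X$, or $\hat j=c$ and $\Gamma(j)$ becomes $B(c)$. In both cases $j$ contributes to $\rho^c(X)$, so $\rho^c(X)\ge2$, a contradiction.

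Now apply \eqref{eq:count} to $Q$. A non-candidate $v\in Q$ has at least two out-neighbors in $U$, so $\operatorname{def}_Q(v)\le g_v(X)$. For $c$ we have $\operatorname{def}_Q(c)=1+g_c(X)$. Since $g(X)=1$ and the total defect is at least three, some held $v\in Q$ has $\operatorname{def}_Q(v)>g_v(X)$. This inequality reads $1+a>\min\{2,a+b\}$, and it forces $B(v)\subseteq X$.

Among the held $v\in Q$ with $B(v)\subseteq X$, choose one with $|D_v|$ least. The path in (ii) starts in $X$. It either leaves $X$ or ends at $s\in X$, so one of its vertices contributes to $g(X)$. That vertex is outside $D_v$. Since $g(X)=1$, every vertex $z$ of $Q'=Q\cap D_v$ has $g_z(X)=0$.

By this and (i), every out-neighbor in $U$ of a vertex of $Q'$ lies in $Q'$. In particular $v,\hat v\in Q'$. The non-candidates in $Q'$ have defect zero in $Q'$. The candidates in $Q'$ are all ascending, because a descending $c$ has $g_c(X)=1$, so each has defect one. By \eqref{eq:count}, $Q'$ contains a candidate $v'\notin\{v,c\}$. It is held, and $g_{v'}(X)=0$ gives $B(v')\subseteq X$. Property (iii) now contradicts the choice of $v$.

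\emph{Step 4: uncrossing.} Since $C$ is finite and nonempty, Step 3 gives distinct vertices $c_1,\dots,c_r\in C$, with $r\ge2$, such that $c_{i+1}\in X_{c_i}$ for all $i$ modulo $r$. Let $X=\bigcup_iX_{c_i}$. Consecutive sets in this union intersect, so repeated use of \eqref{eq:sub} and \eqref{eq:gpos} gives $g(X)\le1$.

Each $c_i$ is settled in $X_{c_{i-1}}$. Every other member of $C\cap X$ is settled in any $X_{c_i}$ that contains it. So all members of $C\cap X$ are settled in $X$, and $\rho(X)=g(X)\le1$. This contradicts (F2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
By Lemma~\ref{lem:extend}, it suffices to check that the prefix $(s)$ is feasible, and that $(s,f)$ is feasible when $N(f)=\{s\}$. In both cases $H=\dG$.

Suppose that some vertex cannot reach $s$. The set of vertices it can reach has at least two elements and total defect at most one, contradicting \eqref{eq:count}. So (F1) holds.

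For $v\in U$ we have $|N^*(v)|\ge2$, so $\rho_v(X)\ge\operatorname{def}_X(v)$. Each vertex of $S\cap X$ contributes one to $\rho(X)$. The vertices of $S\cap X$ have total defect at most $|S\cap X|+1$, because in the second case $f$ has defect one whenever $s,f\in X$. Thus $\rho(X)$ is at least the total defect minus one, and \eqref{eq:count} gives (F2).
\end{proof}

\subsection{Stable orientations of rigid graphs}

A good order remains good when edges pointing downward are added at vertices other than $f$. This gives a result for all rigid graphs.

\begin{theorem}[Stable orientations exist]\label{thm:orient}
Let $\G$ be generically rigid in the plane, and let $sf$ be any edge. Then $\G$ has an orientation with leader $s$ and follower $f$ that has a nonempty open set of stable targets for each choice of positive gains.
\end{theorem}

\begin{proof}
Choose a minimally rigid spanning subgraph containing $sf$. By Hakimi's theorem \cite{Hakimi}, a graph has an orientation with prescribed out-degrees if these sum to the number of edges and every vertex set spans at most the sum of its out-degrees. The subgraph therefore has an orientation with out-degree zero at $s$, one at $f$, and two elsewhere. This orientation is persistent and has $N(f)=\{s\}$. Proposition~\ref{prop:order} gives a good order beginning with $s,f$.

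Direct each remaining edge of $\G$ from its higher end to its lower end. No new edge has tail $s$ or $f$. The map $v\mapsto\hat v$ is unchanged, and the sets $T(v)$ and $B(v)$ can only grow. The order is still good, so Proposition~\ref{prop:analytic} applies.
\end{proof}

\section{Minimally Rigid Graphs and Edge Gains}

Without redundant edges we can treat every orientation, including those with three agents of out-degree one and no leader. We can also choose the targets independently of the gains.

\begin{theorem}[Classification for minimally rigid graphs]\label{thm:minimal}
Let $\dG$ be an orientation of a graph that is minimally rigid in the plane. The following are equivalent:
\begin{enumerate}[(a)]
\item $\dG$ is weakly admissible;
\item $\dG$ is admissible;
\item $\dG$ is strongly admissible;
\item $\dG$ is persistent;
\item $\dG$ has a stable target for unit gains;
\item there is a nonempty open set of targets, each of which is stable for all positive gains, and on which $ZW_0+W_0Z^\top\succ0$ for a fixed positive diagonal matrix $W_0$.
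\end{enumerate}
\end{theorem}

The inequality in (f) is the quadratic certificate of \cite[Sec.~V]{TZDS}. On this open set, the semidefinite program given there has a positive optimal value.

We use Whiteley's theorem on edge directions \cite{Whiteley,ST} in the following form. A short proof is included in the Appendix.

\begin{lemma}\label{lem:directions}
Let $\G$ be minimally rigid. For a dense set of tuples $(a_e)\in(\R^2)^{\E}$, there is a configuration in which every edge $e$ is nonzero and parallel to $a_e$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:minimal}]
The implications (f)$\Rightarrow$(e)$\Rightarrow$(c)$\Rightarrow$(b)$\Rightarrow$(a) are immediate from the definitions and the facts recalled in Section~II. If (a) holds, the $2n-3$ rows of $\dR$ are generically independent. Rows with the same tail are supported on two columns, so all out-degrees are at most two. This is (d).

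Assume (d). Add a root, and add $2-|N(v)|$ arcs from each vertex $v$ to the root. If a nonempty set $X\subseteq\V$ spans $e(X)$ edges, then $2|X|-e(X)\ge2$ arcs leave it. By Edmonds' theorem \cite{Edmonds}, this cut condition gives two arc-disjoint spanning arborescences directed toward the root. They use all $2n$ arcs. Call the edges of one \emph{horizontal} and those of the other \emph{vertical}. Each vertex has at most one outgoing edge of each type, and no directed cycle has edges of only one type.

Define a matrix $N_0$, indexed by edges, by setting $(N_0)_{ee'}=1$ if $e$ and $e'$ have the same type and the head of $e$ is the tail of $e'$. Set all other entries to zero. This matrix is nilpotent, and strictly triangular in a suitable edge order. So there is a positive diagonal matrix $\Sigma$ with $\|\Sigma^{-1}N_0\Sigma\|<1$.

At a target with no edge of length zero, write $Z=2\Lambda\Theta\Lambda$, where $\Lambda$ is the diagonal matrix of edge lengths. Then $\Theta_{ee}=1$. For $e\ne e'$, the entry $\Theta_{ee'}$ is the cosine of the angle between the two edges if the tail of $e'$ lies on $e$, and is zero otherwise.

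As the edge directions approach the axes named by their types, $|\Theta-I|$ tends to $N_0$. By Lemma~\ref{lem:directions}, there is therefore a nonempty open set of targets on which
\[
\|\Sigma^{-1}(\Theta-I)\Sigma\|\le\big\|\Sigma^{-1}|\Theta-I|\Sigma\big\|<1 .
\]
On this set, $\Sigma^{-1}\Theta\Sigma$ has positive definite symmetric part. Equivalently,
\begin{equation}\label{eq:diag}
\Theta\Sigma^2+\Sigma^2\Theta^\top\succ0 .
\end{equation}
Multiplying by $\Lambda$ on both sides gives $ZW_0+W_0Z^\top\succ0$ with $W_0=\Sigma^2$. In particular $Z$ is invertible, so $\rk R=2n-3$ and $A_W=ZW$.

For any positive gains, $ZW$ is similar to $2\Theta\Delta$, where $\Delta=\Lambda W\Lambda$ is positive diagonal. With $P=\Delta^{-1}\Sigma^2\succ0$, inequality \eqref{eq:diag} reads $(\Theta\Delta)P+P(\Theta\Delta)^\top\succ0$. By Lyapunov's theorem, $-ZW$ is Hurwitz. This proves (f).
\end{proof}

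If the gains may be chosen together with the target, we obtain a characterization for all orientations in the plane.

\begin{corollary}[Positive gains suffice on an open set]\label{cor:gains}
For an orientation $\dG$ of a graph that is generically rigid in the plane, the following are equivalent:
\begin{enumerate}[(a)]
\item $A_W$ is invertible for some real diagonal $W$ and some target with $\rk R=2n-3$;
\item $\dG$ has a minimally persistent spanning subgraph;
\item for some positive gains, $\dG$ has a nonempty open set of stable targets.
\end{enumerate}
In particular, every admissible orientation satisfies (c).
\end{corollary}

\begin{proof}
Under (a), the principal minors of $ZW$ of order $2n-3$ have nonzero sum, since this sum is $\det A_W$. So $\det(R_F\dR_F^\top)\ne0$ for some set $F$ of $2n-3$ edges. Then $F$ is minimally rigid and has out-degrees at most two, which is (b).

Under (b), take a target that is stable for the subgraph with unit gains, using Theorem~\ref{thm:minimal}. Give the edges of the subgraph gain $1$ and all other edges gain $\epsilon$. At $\epsilon=0$ the matrix $J$ has $2n-3$ eigenvalues with positive real part, and this remains true for small $\epsilon>0$. Lemma~\ref{lem:node} gives (c). Finally, (c) implies (a) by definition.
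\end{proof}

\section{Further Directions}

We have not settled the question of \cite{TZDS} in full. With unit gains in the plane, the cases left open are admissible orientations with redundant edges that either are not persistent, or are persistent but lack a leader or a follower. Some of them have good orders, but good orders cannot cover them all: condition (G1) fails for every order if some subgraph has minimum out-degree two.

Our results do not address dimensions $d\ge3$. Both constructions use the plane in an essential way. The first has one longitudinal and one transverse coordinate per agent, and the second needs the edge directions of a minimally rigid graph to be freely prescribable.

Finally, the targets of Theorem~\ref{thm:main} have edge lengths at many different scales. It would be useful to know whether this is sometimes unavoidable, or whether the graphs treated here always have stable targets whose ratio of longest to shortest edge is polynomial in $n$.

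\begin{thebibliography}{99}
\bibitem{Krick} L.~Krick, M.~E. Broucke, and B.~A. Francis, ``Stabilisation of infinitesimally rigid formations of multi-robot networks,'' \emph{Int. J. Control}, vol.~82, 2009.
\bibitem{HADB} J.~M. Hendrickx, B.~D.~O. Anderson, J.-C. Delvenne, and V.~D. Blondel, ``Directed graphs for the analysis of rigidity and persistence in autonomous agent systems,'' \emph{Int. J. Robust Nonlinear Control}, vol.~17, 2007.
\bibitem{Cao} M.~Cao, B.~D.~O. Anderson, A.~S. Morse, and C.~Yu, ``Control of acyclic formations of mobile autonomous agents,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2008.
\bibitem{Zhang} P.~Zhang, M.~de~Queiroz, M.~Khaledyan, and T.~Liu, ``Control of directed formations using interconnected systems stability,'' \emph{J. Dyn. Syst. Meas. Control}, vol.~141, 2019.
\bibitem{TZDS} L.~Theran, D.~Zelazo, S.~Dewar, and B.~Schulze, ``Formation control from the generic combinatorial viewpoint: edge dynamics and directed sensing,'' arXiv:2609.13423, 2026.
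\bibitem{Triangle} B.~D.~O. Anderson, C.~Yu, S.~Dasgupta, and A.~S. Morse, ``Control of a three-coleader formation in the plane,'' \emph{Syst. Control Lett.}, vol.~56, 2007.
\bibitem{Yu} C.~Yu, B.~D.~O. Anderson, S.~Dasgupta, and B.~Fidan, ``Control of minimally persistent formations in the plane,'' \emph{SIAM J. Control Optim.}, vol.~48, 2009.
\bibitem{Summers} T.~H. Summers, C.~Yu, S.~Dasgupta, and B.~D.~O. Anderson, ``Control of minimally persistent leader-remote-follower and coleader formations in the plane,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.
\bibitem{Marina} H.~Garc\'ia de Marina, ``A geometric theory of inconsistent measurements in distributed formation control,'' arXiv:2612.32482, 2026.
\bibitem{TZS} L.~Theran, D.~Zelazo, and J.~Sidman, ``A geometric view of formation control with application to directed sensing,'' arXiv:2512.06195, 2025.
\bibitem{Tutte} W.~T. Tutte, ``How to draw a graph,'' \emph{Proc. London Math. Soc.}, vol.~13, 1963.
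\bibitem{Lovasz} L.~Lov\'asz, ``On two minimax theorems in graph,'' \emph{J. Combin. Theory Ser. B}, vol.~21, 1976.
\bibitem{Edmonds} J.~Edmonds, ``Edge-disjoint branchings,'' in \emph{Combinatorial Algorithms}, R.~Rustin, Ed., 1973.
\bibitem{Whiteley} W.~Whiteley, ``Some matroids from discrete applied geometry,'' in \emph{Matroid Theory}, Contemp. Math., vol.~197, 1996.
\bibitem{ST} I.~Streinu and L.~Theran, ``Slider-pinning rigidity: a Maxwell--Laman-type theorem,'' \emph{Discrete Comput. Geom.}, vol.~44, 2010.
\bibitem{Tay} T.-S. Tay, ``A new proof of Laman's theorem,'' \emph{Graphs Combin.}, vol.~9, 1993.
\bibitem{Laman} G.~Laman, ``On graphs and rigidity of plane skeletal structures,'' \emph{J. Engrg. Math.}, vol.~4, 1970.
\bibitem{Hakimi} S.~L. Hakimi, ``On the degrees of the vertices of a directed graph,'' \emph{J. Franklin Inst.}, vol.~279, 1965.
\end{thebibliography}

\appendices

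\section{Proof of Lemma~\ref{lem:node}}
We always have $\rk R\le2n-3$, and the hypothesis gives $\rk R\ge\rk J\ge2n-3$. The matrices $J=(\dR^\top W)R$ and $\frac12ZW=R(\dR^\top W)$ have the same nonzero eigenvalues, with multiplicities. The corresponding generalized eigenspaces of $ZW$ lie in $\IM R$, and by dimension they span it. So every eigenvalue of $A_W$ has positive real part. \hfill$\square$

\section{Proof of Lemma~\ref{lem:count}}
Every reduction has $\sum_v\min\{2,|N(v)|\}\le2n-3$ edges and is rigid. So equality holds, all remaining vertices have out-degree at least two, and every reduction is minimally rigid. Given $X$ with $|X|\ge2$, choose a reduction in which each $v\in X$ keeps $\min\{2,|N(v)\cap X|\}$ edges into $X$. In this reduction, $X$ spans $2|X|-\sum_{v\in X}\operatorname{def}_X(v)$ edges. This number is at most $2|X|-3$, which is \eqref{eq:count}. \hfill$\square$

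\section{Proof of Lemma~\ref{lem:directions}}
Let $\Psi(a)$ be the matrix of the linear system $\langle a_{ij}^\perp,p_i-p_j\rangle=0$, $ij\in\E$, where $\perp$ denotes a quarter turn. Let $p^0$ be a generic configuration, with edge vectors $a^0$. Then $\Psi(a^0)$ is the rigidity matrix of $p^0$ composed with a quarter turn of each vertex. It therefore has full row rank, and its kernel contains $p^0$.

Wherever $\Psi(a)$ has full row rank, the orthogonal projection $p(a)$ of $p^0$ onto its kernel is a rational function of $a$, and $p(a^0)=p^0$. The squared edge lengths of $p(a)$ are thus nonzero rational functions. For $a$ outside a proper algebraic set, the configuration $p(a)$ has the required properties. \hfill$\square$

\end{document}
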